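# On Replacing Semidefinite Programs by Convex Polynomial Programs: Degree and Size Lower Bounds for Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convex relaxation of Max-Cut on $n$ vertices in which the graph enters only through a linear objective. Suppose that each constraint is either a quasi-concave polynomial inequality of degree at most $n^c$ or an arbitrary convex constraint on at most $n^c$ affine forms, and that there are at most $2^{n^c}$ variables and constraints. We show that, for a suitable $c=c(\varepsilon)>0$ and all large $n$, the relaxation assigns value at least $1-\varepsilon$ to a graph in which no cut contains more than a fraction $1/2+\varepsilon$ of the edges. This follows from a general theorem comparing such programs with the Sherali–Adams hierarchy. We also show that the bound on the number of variables cannot be dropped: with $2^n$ variables, one concave inequality of degree $O(\log^4 n)$ approximates Max-Cut to any fixed accuracy.

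## 1 Introduction

Consider the *semidefinite relaxation of Max-Cut* for a graph with $n$ vertices and edge set $E$:

$$
\begin{array}{ll}
\text{maximize} & \dfrac1{|E|}\displaystyle\sum_{ij\in E}\frac{1-X_{ij}}2\\[3mm]
\text{subject to} & X_{ii}=1,\quad i=1,\dots,n,\\
& X\succeq0 .
\end{array}\tag{1}
$$

Its feasible points are the *correlation matrices*. Goemans and Williamson [8] proved that some cut achieves at least $0.878$ times its optimal value. The trivial upper bound $1$ already gives the ratio $1/2$.

Vanderbei and Benson [23] asked how far semidefinite programs can be rewritten as smooth convex nonlinear programs, that is, with scalar constraints $h_i(z)\ge0$ in which each $h_i$ is concave. They showed that the pivots of the $LDL^T$ factorization of $X$ can serve as the $h_i$. The pivots are complicated functions, however. The last one has $n(n+1)/2$ arguments and a numerator of degree $n$, and it had to be supplied to the modeling language as external code.

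This leaves a natural question. If we allow auxiliary variables, many constraints and a coarse approximation, can simpler functions do the work of $X\succeq0$?

We show that polynomials of degree $n^c$ and convex constraints with $n^c$ arguments cannot. For every $\varepsilon>0$ there is a $c>0$ such that, for large $n$, a convex program built from them with at most $2^{n^c}$ variables and constraints does not achieve the ratio $1/2+\varepsilon$. As in (1), the objective must be linear, and the constraints may depend on $n$ but not on the graph. The polynomials need only be quasi-concave on the feasible set, and their coefficients are unrestricted.

In Section 2, we define the model and state the main theorems. Section 3 contains the inequalities for polynomials that we need. In Section 4, we bring a relaxation into a convenient form and, in Section 5, we construct a feasible point with a large objective value. Section 6 shows that degree, constraints and variables must all be bounded. Section 7 compares the result with other lower bounds.

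For linear programs, the connection with the Sherali–Adams hierarchy was found by Chan, Lee, Raghavendra and Steurer [3]. Kothari, Meka and Raghavendra [13] strengthened it to size $2^{n^c}$. Their Max-Cut bound is the closest earlier result, and it is the degree-one case of ours. Exact representations of the semidefinite cone by simpler cones were ruled out by Fawzi [6], Averkov [1] and Saunderson [20]. Approximations by linear inequalities and by small semidefinite blocks were studied by Fawzi [7] and by Song and Parrilo [22].

Several ingredients of our proof are borrowed. Placing a small instance at random in a large one comes from [3], and passing to low degree by a random restriction is in the spirit of [14]. The conditioning in Section 5 is the density argument of [9], also used in [13]. Our use of Chebyshev's inequality on the cube descends from the polynomial method of [16]. Section 6 adapts the simulation of analytic functions by coin tosses from [15].

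## 2 Relaxations of the Cube

An *instance* is a nonnegative function $f$ on $\{\pm1\}^n$, which we identify with its multilinear polynomial. For Max-Cut, $f(u)$ is the fraction of edges cut by $u$. For Max-3-SAT, it is the fraction of clauses satisfied.

### 2.1 Convex Constraints—Relaxations of Order $p$

A *relaxation* of a family of instances consists of a set $\mathcal D\subset\mathbb R^K$, a point $z(u)\in\mathcal D$ for each $u\in\{\pm1\}^n$, and an affine function $\lambda_f$ for each instance $f$, such that

$$\lambda_f(z(u))=f(u)\qquad\text{for all }u .$$

Its value on $f$ is $\operatorname{rel}(f)=\sup_{\mathcal D}\lambda_f$. Let $P$ denote the convex hull of the points $z(u)$.

Let $K,N,p\ge1$. We say that the relaxation has $K$ variables, $N$ constraints and *order* $p$ if $\mathcal D$ is the solution set of any number of linear equations together with $N$ constraints, each of one of two kinds:

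- **(a)** $h(z)\ge0$, where $h$ is a polynomial of degree at most $p$ that is quasi-concave on $P$. This means that every set $\{z\in P:h(z)\ge\theta\}$ is convex.
- **(b)** $Tz\in C$, where $T$ is an affine map into $\mathbb R^p$ and $C$ is any convex set.

Every such constraint holds on all of $P$, since it holds at the points $z(u)$.

Kind (a) includes polynomials that are concave on a convex feasible set and, more generally, those whose barrier $-\log h$ is convex there. It covers second-order cones of any dimension. It also covers hyperbolicity cones of degree at most $p$, which are cut out by a hyperbolic polynomial and its directional derivatives [19]. Kind (b) includes the exponential, logarithmic and power constraints of modeling languages, as well as small linear matrix inequalities.

### 2.2 Local Distributions—The Sherali–Adams Hierarchy

A *Sherali–Adams solution of level $d$* on $m$ variables is a family of probability distributions on $\{\pm1\}^S$, one for each $S\subset\{1,\dots,m\}$ with $|S|\le d$, whose marginals agree. It defines a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $d$. On a function of at most $d$ variables, $\tilde{\mathbb E}$ is a true expectation. Let $\mathrm{SA}_d(f)$ be the maximum of $\tilde{\mathbb E}f$ over these solutions.

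We use two known gaps. For each $\varepsilon>0$ there is a $\gamma\in(0,1)$ such that, for all large $m$:

1. Some graph on $m$ vertices has $\max f\le1/2+\varepsilon$ and $\mathrm{SA}_d(f)\ge1-\varepsilon$ for $d=\lfloor m^\gamma\rfloor$ (see [4], and [3, Remark 2.5] for this form of the hierarchy).
2. Some 3-SAT formula on $m$ variables has $\max f\le7/8+\varepsilon$ and $\mathrm{SA}_d(f)=1$ for $d=\lfloor\gamma m\rfloor$ (see [10, 21]).

### 2.3 The Main Results

A *placement* of a function $f$ on $\{\pm1\}^m$ is a function $f_v(u)=f(u_{v_1},\dots,u_{v_m})$ on $\{\pm1\}^n$, where the indices $v_j$ are distinct.

**Theorem 1.** *There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, $n\ge m^{46}$ and $0<\eta<1$. Let $f\ge0$ have degree at most $q$ on $\{\pm1\}^m$. Consider a relaxation of order $p$, with $K$ variables and $N$ constraints, whose instances include all placements of $f$ in $\{\pm1\}^n$. If $d$ is an integer with*

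$$p\left(q+4+3\log_m\frac{KN}\eta\right)\le d\le m,\tag{2}$$

*then some placement satisfies $\operatorname{rel}(f_v)\ge(1-\eta)^2\,\mathrm{SA}_d(f)$.*

For example, take $m=\lfloor n^{1/46}\rfloor$ and $\eta=1/m$. If $p$ and $q$ are fixed and $K,N$ are polynomial in $n$, then a constant level $d$ satisfies (2). We have not tried to optimize the exponent 46.

**Theorem 2.** *For every $\varepsilon>0$ there is a $c>0$ such that the following hold for all large $n$ and every relaxation of order $p\le n^c$ with $K,N\le2^{n^c}$.*

1. *If it relaxes Max-Cut, some graph has $\max f\le1/2+\varepsilon$ and $\operatorname{rel}(f)\ge1-\varepsilon$.*
2. *If it relaxes Max-3-SAT, some formula has $\max f\le7/8+\varepsilon$ and $\operatorname{rel}(f)\ge1-\varepsilon$.*

Both theorems are proved in Section 5.

## 3 Inequalities for Polynomials

We write $x^\alpha=\prod_{i\in\alpha}x_i$, and $\hat A(\alpha)$ for the coefficient of $x^\alpha$ in a multilinear polynomial $A$. We begin with three standard facts.

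**Theorem 3.**

1. *(John.) For a convex body $P$ of dimension $r\ge1$, one can choose the origin and a Euclidean norm so that its unit ball $\mathbb B$ satisfies $\mathbb B\subset P\subset r\mathbb B$.*
2. *(Chebyshev.) Let $\phi$ be a univariate polynomial of degree at most $p$, $p\ge1$, with values in a Euclidean space. If $|\phi|\le1$ on an interval of length $\ell$, then $|\phi|\le4$ within distance $\ell/p^2$ of that interval.*
3. *(Level inequality.) Let $A\ge0$ have degree at most $t$ on a cube $\{\pm1\}^W$ with $|W|\le M$, and suppose $L=t\ln(M+1)\ge1$. Then*
$$\sum_{|\alpha|=r}|\hat A(\alpha)|\le e\,(ML)^{r/2}\hat A(\emptyset).$$

Part 2 follows from the extremal property of the Chebyshev polynomial [5], whose value at $1+2/p^2$ is at most $\cosh2<4$.

For part 3, we may assume $\hat A(\emptyset)=1$. Every coefficient is then at most 1 in absolute value, so $A\le(M+1)^t=e^L$. Bonami's hypercontractive inequality [17] with noise parameter $L^{-1/2}$ gives

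$$L^{-r/2}\Big(\sum_{|\alpha|=r}\hat A(\alpha)^2\Big)^{1/2}\le\|A\|_{1+1/L}\le e,$$

and Cauchy–Schwarz gives the claim.

The next result is the main use of quasi-concavity. It bounds a polynomial on a half-space that extends slightly beyond a given point.

**Theorem 4.** *Let $P\subset\mathbb R^K$ be a convex body. Let $h\not\equiv0$ be a polynomial of degree at most $p$ that is nonnegative and quasi-concave on $P$, and let $z_0\in\operatorname{int}P$. Then $h(z_0)>0$, and there is an affine function $a$, nonnegative on $P$ and with $a(z_0)=1$, such that*

$$z\in P,\quad a(z)\le1+p^{-2}\qquad\Longrightarrow\qquad h(z)\le4h(z_0).$$

**Proof.** The set $\{z\in P:h(z)>0\}$ is convex and dense in $P$, so it contains $\operatorname{int}P$. Normalize so that $h(z_0)=1$.

Let $U=\{z\in P:h(z)>1\}$. If $U$ is empty, take $a\equiv1$. Otherwise $U$ is convex and misses $z_0$, so some nonconstant affine function $\ell$ vanishes at $z_0$ and is nonnegative on $U$. Since $z_0$ is interior, we can scale $\ell$ so that its minimum on $P$ is $-1$, attained at $z_-$ say. Put $a=1+\ell$.

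Let $z\in P$ satisfy $a(z)\le1+p^{-2}$, and put $\theta_0=1/(1+p^{-2})$. At the point $z_-+\theta(z-z_-)$, the function $a$ equals $\theta a(z)$. This is less than 1 for $0\le\theta<\theta_0$, so the point lies outside $U$. Hence the polynomial $\theta\mapsto h(z_-+\theta(z-z_-))$ takes values in $[0,1]$ on $[0,\theta_0]$. Since $1-\theta_0=\theta_0/p^2$, Theorem 3(2) gives $h(z)\le4$. ∎

We also need to bound the coefficients of a polynomial expanded at a corner of the cube. It is essential that the bound does not depend on the number of variables.

**Theorem 5.** *Let $F(x)=\sum_\alpha F_\alpha x^\alpha$ be multilinear of degree at most $\Delta$, $\Delta\ge1$, with $|F|\le1$ on $\{0,1\}^R$. Then, for every $r$,*

$$\Big(\sum_{|\alpha|=r}F_\alpha^2\Big)^{1/2}\le4(3\Delta)^r .$$

**Proof.** For $0<\theta<1$, expand

$$F(x)=\sum_\alpha\partial_\alpha F(\theta\mathbf 1)\,(x-\theta\mathbf 1)^\alpha .$$

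The terms are orthogonal when the $x_i$ are independent Bernoulli variables with mean $\theta$. Therefore

$$\sum_{|\alpha|=r}\partial_\alpha F(\theta\mathbf 1)^2\le\big(\theta(1-\theta)\big)^{-r}.$$

Put $\delta=1/(4\Delta^2)$. On $[\delta,1-\delta]$ we have $\theta(1-\theta)\ge1/(9\Delta^2)$. So the vector $(\partial_\alpha F(\theta\mathbf 1))_{|\alpha|=r}$, a polynomial in $\theta$ of degree at most $\Delta$, has norm at most $(3\Delta)^r$ there. The interval has length at least $1/2$, and Theorem 3(2) applies at $\theta=0$. ∎

## 4 Preparing the Relaxation

From now on we work in the affine hull of $P$. This does not increase $K$, $N$ or $p$, and it makes the linear equations hold identically. If $P$ is a point, all instances are constant and Theorem 1 is trivial. We therefore assume that $P$ is a convex body.

First we replace the constraints of kind (b) by linear inequalities.

**Theorem 6.** *Let $0<\eta<1$. There are a point $\bar c\in P$ and a system of at most $N(3pN/\eta)^p$ polynomial inequalities $h\ge0$ of degree at most $p$ such that:*

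1. *each $h$ is nonnegative and quasi-concave on $P'=(1-\eta)P+\eta\bar c$;*
2. *every solution of the system lies in $\mathcal D$.*

**Proof.** Put $\delta=\eta/N$. Suppose that constraint $i$ is $Tz\in C$, and let $r\le p$ be the dimension of $TP$. If $r=0$, the constraint always holds and we discard it. Otherwise apply Theorem 3(1) to $TP$, and choose $c_i\in P$ such that $Tc_i$ is the resulting origin. Let $\|\cdot\|$ denote the gauge of $TP$.

The polar of $TP$ lies in the unit ball, so it has a $(\delta/r)$-net $\mathcal N$ with at most $(1+2r/\delta)^r\le(3pN/\eta)^p$ points. The polyhedron

$$Q_i=\{x:\langle\xi,x\rangle\le1\text{ for all }\xi\in\mathcal N\}$$

contains $TP$. Each $x\in Q_i$ satisfies $\|x\|\le1+(\delta/r)|x|\le1+\delta\|x\|$, and so $\|x\|\le1/(1-\delta)$.

For all other constraints, choose $c_i\in P$ arbitrarily. Let $\bar c$ be the average of $c_1,\dots,c_N$. Keep the constraints of kind (a). Write $z=(1-\eta)z'+\eta\bar c$, and replace each remaining constraint of kind (b) by $Tz'\in Q_i$. These are linear inequalities in $z$, and they hold on $P'$. They imply

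$$\|Tz\|\le\frac{1-\eta}{1-\delta}+(N-1)\delta=1-\frac{\eta-\delta}{1-\delta}+(\eta-\delta)\le1 .$$

Hence $Tz\in TP\subset C$. ∎

Next we replace the map $u\mapsto z(u)$ by a polynomial map of low degree. This is the only step that uses the number of variables.

**Theorem 7.** *Let $z:\{\pm1\}^n\to\mathbb R^K$ be a map whose image has a convex body $P$ as its convex hull. Let $0<\eta<1$, and let $m\ge2$, $M$, $t$ be positive integers with $n\ge m^2M^2$ and $m^t\ge K/\eta$. Then there are a set $V$ of $M$ indices, a point $c\in P$, and a multilinear polynomial map*

$$y:[-1,1]^V\to\operatorname{int}P$$

*of degree at most $t$ with the following property. If $\lambda$ is affine and $\lambda\circ z$ is a polynomial of degree at most $t$ in the variables of $V$, then, as polynomials,*

$$\lambda\circ y=(1-\eta)\,\lambda\circ z+\eta\lambda(c).\tag{3}$$

**Proof.** Choose coordinates so that $\mathbb B\subset P\subset K\mathbb B$, and take $c=0$. Write $z(u)=\sum_\alpha\hat z(\alpha)u^\alpha$. By Parseval's identity and Cauchy–Schwarz, $\sum_{|\alpha|=r}|\hat z(\alpha)|\le Kn^{r/2}$.

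A uniformly random set $V$ of size $M$ contains $\alpha$ with probability at most $(M/n)^{|\alpha|}$. Hence some $V$ satisfies

$$\sum_{\alpha\subset V,\ |\alpha|>t}|\hat z(\alpha)|\le K\sum_{r>t}\Big(\frac M{\sqrt n}\Big)^r\le Km^{-t}\le\eta .$$

Define

$$y(u)=(1-\eta)\sum_{\alpha\subset V,\ |\alpha|\le t}\hat z(\alpha)u^\alpha .$$

For $u\in[-1,1]^V$, the full sum $\sum_{\alpha\subset V}\hat z(\alpha)u^\alpha$ is an average of values of $z$, so it lies in $P$. Thus $y(u)\in(1-\eta)P+\eta(1-\eta)\mathbb B\subset\operatorname{int}P$.

Finally, the hypothesis on $\lambda$ says that its linear part annihilates every discarded coefficient. This gives (3). ∎

## 5 Keeping the Constraints Satisfied

Let $V$ be a set of $M=m^{22}$ indices, divided into $m$ blocks $V_1,\dots,V_m$ of size $B=m^{21}$. A *transversal* is a set $v=\{v_1,\dots,v_m\}$ with $v_j\in V_j$. A *partial transversal* is a subset of one.

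Let $P$ be a convex body, and let $y:[-1,1]^V\to\operatorname{int}P$ be multilinear of degree at most $t\ge1$. Fix a Sherali–Adams solution of level $d$ on variables $w_1,\dots,w_m$, where $t\le d\le m$.

For $X\subset V$, let $w^X$ be the vector whose entry is $w_j$ at every index of $X\cap V_j$, and $0$ outside $X$. Define

$$Z(X)=\tilde{\mathbb E}\,y(w^X)=\sum_{\alpha\subset X}\hat y(\alpha)\,\tilde{\mathbb E}\chi_\alpha,\qquad\chi_\alpha(w)=\prod_{j}w_j^{|\alpha\cap V_j|},$$

where only sets with $|\alpha|\le t$ contribute. This map has two properties:

- **(i)** $Z(X)$ is a polynomial of degree at most $t$ in the indicator vector of $X$.
- **(ii)** If $X$ meets at most $d$ blocks, then $Z(X)$ is a true average of values of $y$, so $Z(X)\in\operatorname{int}P$.

A transversal meets all $m$ blocks, so $Z(v)$ may lie outside $P$. Nevertheless, it satisfies any one constraint with very high probability.

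**Theorem 8.** *Let $m$ exceed an absolute constant. Let $h$ be a polynomial of degree at most $p$ that is nonnegative and quasi-concave on $P$. If $s$ is a positive integer with $s+pt\le d$, then a uniformly random transversal satisfies*

$$\Pr\big[h(Z(v))<0\big]\le m^{-s}.$$

**Proof.** Call $v$ *bad* if $h(Z(v))<0$, and suppose that $\Pr[v\text{ is bad}]>m^{-s}$. In particular, $h\not\equiv0$.

*Step 1: conditioning.* Choose a partial transversal $J$ that maximizes

$$m^{-|J|}\Pr[v\text{ is bad}\mid J\subset v].$$

Comparison with the empty set shows that $|J|<s$. Call a block *free* if $J$ misses it, and let $W$ be the union of the free blocks.

For the rest of the proof, $v$ is uniform among the bad transversals that contain $J$. By Bayes' rule and the maximality of $J$,

$$\Pr[\alpha\subset v]\le(m/B)^{|\alpha|}\qquad\text{for all }\alpha\subset W.\tag{4}$$

By (ii), $z_0=Z(J)$ lies in $\operatorname{int}P$. Apply Theorem 4 at $z_0$ to obtain an affine function $a$, and scale $h$ so that $h(z_0)=1$. For $X\subset W$, write

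$$a(Z(J\cup X))=1+\sum_{\emptyset\ne\alpha\subset X}a_\alpha,\qquad h(Z(J\cup X))=1+\sum_{\emptyset\ne\alpha\subset X}h_\alpha.\tag{5}$$

By (i), $a_\alpha=0$ for $|\alpha|>t$, and $h_\alpha=0$ for $|\alpha|>pt$.

*Step 2: the coefficients of $a$.* For $x\in[-1,1]^W$, put $A_w(x)=a(y(w^J+x))$. This is a nonnegative multilinear polynomial in $x$ of degree at most $t$, and it depends on only $|J|$ of the variables $w_j$. For $|\alpha|\le t$,

$$a_\alpha=\tilde{\mathbb E}\big[\hat A_w(\alpha)\chi_\alpha(w)\big],\qquad\tilde{\mathbb E}\hat A_w(\emptyset)=a(z_0)=1 .$$

At most $|J|+t\le d$ variables occur in each expression, so these are true expectations. In particular, $|a_\alpha|\le\tilde{\mathbb E}|\hat A_w(\alpha)|$. Apply Theorem 3(3) to each $A_w$ and average. This gives

$$\sum_{|\alpha|=r}|a_\alpha|\le e(ML)^{r/2},\qquad L=t\ln(M+1)\le23\,m\ln m.\tag{6}$$

*Step 3: enlarging $v$.* Call a set $R\subset W$ *light* if $\sum_{\emptyset\ne\alpha\subset R}|a_\alpha|\le p^{-2}$. Subsets of light sets are light.

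Put $k=m^7$. Form a random set $R\subset W$ by taking, in each free block $V_j$, the index $v_j$ together with $k-1$ other indices chosen uniformly at random. Given $v$, these choices are independent for different blocks.

Split a set $\alpha\subset W$ into its part in $v$ and the rest. By (4),

$$\Pr[\alpha\subset R]\le\sum_{\beta\subset\alpha}\Big(\frac mB\Big)^{|\beta|}\Big(\frac kB\Big)^{|\alpha\setminus\beta|}\le\Big(\frac{2k}B\Big)^{|\alpha|}.$$

Now $2k\sqrt{ML}/B=O(m^{-5/2}\sqrt{\ln m})$ and $p\le m$. By (6) and Markov's inequality, for large $m$,

$$\Pr[R\text{ is not light}]\le p^2e\sum_{r\ge1}\Big(\frac{2k\sqrt{ML}}B\Big)^r\le\frac12.\tag{7}$$

*Step 4: the coefficients of $h$.* Let $S$ be a set of $r$ free blocks, where $1\le r\le pt$. Write $v_S$ and $R_S$ for the parts of $v$ and $R$ in these blocks.

Suppose that $R_S$ is light, and let $X\subset R_S$. The set $J\cup X$ meets at most $s+pt\le d$ blocks, so $Z(J\cup X)\in P$. By (5), the function $a$ is at most $1+p^{-2}$ at this point. Hence Theorem 4 gives

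$$0\le h(Z(J\cup X))\le4\qquad\text{for all }X\subset R_S .$$

Theorem 5, applied on $\{0,1\}^{R_S}$, now yields

$$\Big(\sum_{\alpha\subset R_S,\ |\alpha|=r}h_\alpha^2\Big)^{1/2}\le16(3pt)^r.\tag{8}$$

Compare the law of $(v_S,R_S)$ with the law that it would have if $v_S$ were uniform. By (4), the first is at most $m^r$ times the second. Under the second, given $R_S$, the set $v_S$ is uniform among the $k^r$ sets that take one index from each block of $R_S$. Therefore (8) and Cauchy–Schwarz give

$$\mathbb E\big[\mathbf 1_{R\text{ light}}\,|h_{v_S}|\big]\le\mathbb E\big[\mathbf 1_{R_S\text{ light}}\,|h_{v_S}|\big]\le m^rk^{-r/2}\cdot16(3pt)^r.\tag{9}$$

*Step 5: the contradiction.* By (5), $h(Z(v))-1=\sum_Sh_{v_S}$, where $S$ runs over the nonempty sets of at most $pt$ free blocks. There are at most $m^r$ such sets of size $r$, and $pt\le m$. Summing (9), we get, for large $m$,

$$\mathbb E\big[\mathbf 1_{R\text{ light}}\,|h(Z(v))-1|\big]\le16\sum_{r\ge1}\Big(\frac{3m^3}{\sqrt k}\Big)^r=16\sum_{r\ge1}\Big(\frac3{\sqrt m}\Big)^r<\frac12 .$$

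But $v$ is always bad, so $|h(Z(v))-1|>1$. By (7), the left-hand side is at least $1/2$. ∎

**Proof of Theorem 1.** Apply Theorem 6, and put

$$N'=N(3pN/\eta)^p,\qquad s=\lfloor\log_mN'\rfloor+1,\qquad t=\max\{q,\lceil\log_m(K/\eta)\rceil\}.$$

Condition (2) implies $p\le m$, so $\log_m(3p)\le2$. Hence

$$s\le3p+2p\log_m(N/\eta),\qquad t\le q+1+\log_m(K/\eta),$$

and (2) gives $s+pt\le d$.

Apply Theorem 7, with $M=m^{22}$, to the map $u\mapsto(1-\eta)z(u)+\eta\bar c$. Its image has convex hull $P'$. Build $Z$ from the resulting map $y$ and a Sherali–Adams solution that attains $\mathrm{SA}_d(f)$.

By Theorem 8 for $P'$, each inequality of Theorem 6 fails at $Z(v)$ with probability at most $m^{-s}<1/N'$. So some transversal $v$ satisfies them all, and then $Z(v)\in\mathcal D$.

The function $\lambda=\lambda_{f_v}$ is nonnegative on $P$. By (3), $\lambda\circ y$ equals $(1-\eta)^2f_v$ plus a nonnegative constant. Since $f_v(w^v)=f(w)$,

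$$\operatorname{rel}(f_v)\ge\lambda(Z(v))=\tilde{\mathbb E}\,\lambda(y(w^v))\ge(1-\eta)^2\,\tilde{\mathbb E}f.\qquad∎$$

**Proof of Theorem 2.** We may assume $\varepsilon<1$. Take $m=\lfloor n^{1/46}\rfloor$ and $\eta=\varepsilon/4$. Use the instances of Section 2.2 with $\varepsilon/2$ in place of $\varepsilon$, and put $c=\gamma/100$.

The left-hand side of (2) is $O(n^{2c})=o(m^\gamma)$, so Theorem 1 applies for large $n$. It gives a placement of value at least $(1-\varepsilon/4)^2(1-\varepsilon/2)\ge1-\varepsilon$. Placing an instance does not change its maximum. ∎

Theorem 2 has a direct consequence for approximating the constraint $X\succeq0$.

**Corollary 9.** *There is a $c>0$ such that the following holds for large $n$. Let $\mathcal D$ be a convex set defined by linear equations and constraints of kinds (a) and (b), the polynomials being quasi-concave on $\mathcal D$, with $p\le n^c$ and $K,N\le2^{n^c}$. Suppose that an affine image of $\mathcal D$ in the symmetric matrices contains all $n\times n$ correlation matrices. Then it contains a matrix $X$ such that*

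$$\max_{i,j}|X_{ij}-Y_{ij}|>4/5\qquad\text{for every correlation matrix }Y .$$

**Proof.** Let $z(u)$ be a preimage of $uu^T$, and use the objective of (1). Theorem 2 with $\varepsilon=0.005$ gives a graph with $\max f\le0.505$ and a matrix $X$ in the image with objective value at least $0.99$. By [8], every correlation matrix has objective value at most $0.505/0.878<0.58$ on this graph. Changing each entry by at most $4/5$ changes the objective by at most $2/5$. ∎

## 6 Degree, Constraints and Variables

Theorem 2 bounds three resources. In this section we show that none of the three bounds can be omitted.

### 6.1 High Degree

Let $e_j(X)$ be the sum of the $j\times j$ principal minors of $X$. Then $X\succeq0$ if and only if $e_j(X)\ge0$ for $j=1,\dots,n$, and $e_j^{1/j}$ is concave on the semidefinite cone [19]. So (1) is a relaxation with $K\le n^2$ and $N=p=n$, and it achieves the ratio $0.878$.

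Consequently, for any fixed ratio in $(1/2,\,0.878]$, the least order of a polynomial-size relaxation that achieves it is $n^{\Theta(1)}$.

### 6.2 Many Constraints

The cut polytope is an exact relaxation with $p=1$ and $K\le n^2$.

Moreover, Hopkins, Schramm and Trevisan [11] showed that, for each $\alpha>0$, linear programs of size $\exp(n^\alpha)$ beat $1/2$ by a positive amount depending on $\alpha$. So for Max-Cut the exponent $c$ in Theorem 2 must depend on $\varepsilon$.

### 6.3 Many Variables

For linear programs it suffices to count inequalities, since surplus variables can be eliminated. This is no longer true for polynomial constraints.

**Theorem 10.** *For every $\varepsilon>0$ and all large $n$, Max-Cut has a relaxation with $2^n$ variables and one constraint $h\ge0$ such that $\operatorname{rel}(f)\le\max f+\varepsilon$ for every graph. Here $h$ is a polynomial, concave on the whole space, of degree $O(\ln^4n)$. The implied constant depends on $\varepsilon$.*

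**Proof.** Assume $\varepsilon\le1$. It suffices to obtain the error $O(\varepsilon)$. Put

$$\beta=\varepsilon^{-1}\ln n,\qquad b=\lceil\beta^{3/2}\rceil,\qquad k_0=\lceil4b^2/\varepsilon\rceil,$$

and let $p$ be the least even integer that is at least $5k_0\beta$. Then $p=O(\ln^4n)$ and $n^{5k_0/p}\le e^\varepsilon$.

*The program.* The variable is a function $\nu$ on $\{\pm1\}^n$, the point $z(u)$ is the indicator of $u$, and $\lambda_f(\nu)=\langle\nu,f\rangle=\sum_u\nu(u)f(u)$.

For each list of $k$ pairs of vertices and each $\psi:\{0,\dots,k\}\to\{\pm1\}$, consider the function that applies $\psi$ to the number of listed pairs cut by $u$. These functions form a family $\mathcal T_k$ of size at most $2n^{2k}$. Define

$$h(\nu)=2-\sum_u\nu(u)^2-\sum_{k\ge1}\frac{2^{-k}}{|\mathcal T_k|}\sum_{\phi\in\mathcal T_k}\langle\nu,\phi\rangle^p .$$

The series converges coefficientwise to a concave polynomial, and $h(z(u))=0$. Every feasible $\nu$ satisfies $\sum_u|\nu(u)|\le2^n$, and $|\langle\nu,\phi\rangle|\le n^{5k/p}$ for all $\phi\in\mathcal T_k$.

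*Coin tosses.* For a univariate polynomial $g$, consider the functions of $k$ independent tosses of a coin with bias $\rho$ whose expectation is $g(\rho)$ for every $\rho\in[0,1]$. Let $\|g\|_k$ be the least supremum norm of such a function. This quantity is subadditive in $g$ and nonincreasing in $k$. It also satisfies $\|g_1g_2\|_{k_1+k_2}\le\|g_1\|_{k_1}\|g_2\|_{k_2}$.

By symmetrization, the function may be taken to depend only on the number of heads. It is then $\|g\|_k$ times a convex combination of sign functions $\psi$. A random edge of the graph is cut by $u$ with probability $f(u)$. Averaging over $k$ independent edges therefore gives, for feasible $\nu$,

$$|\langle\nu,g\circ f\rangle|\le n^{5k/p}\|g\|_k.\tag{10}$$

Let $\|\cdot\|_\infty$ be the supremum norm on $[0,1]$. The Bernstein operator $\mathcal B_k$ preserves the polynomials of degree at most $b$, and on them

$$\|\mathcal B_kg-g\|_\infty\le\frac1k\,\|\rho(1-\rho)g''\|_\infty\le\frac{2b^2}k\|g\|_\infty .$$

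The first inequality follows from Taylor's formula and the bound $\int_\rho^x\frac{x-\tau}{\tau(1-\tau)}\,d\tau\le\frac{(x-\rho)^2}{\rho(1-\rho)}$. The second follows from the inequalities of Bernstein and Markov [5] after substituting $\rho=(1+\cos\theta)/2$. Inverting $\mathcal B_{k_0}$ by a Neumann series, we obtain

$$\|g\|_{k_0}\le(1+\varepsilon)\|g\|_\infty\qquad\text{if }\deg g\le b.\tag{11}$$

Let $T_j$ be the Chebyshev polynomials of $[0,1]$. For $j>b$ we have $T_j=2T_bT_{j-b}-T_{|j-2b|}$. Induction on $i$, starting from (11), shows that $\|T_j\|_{ik_0}\le5^i$ whenever $j\le ib$. By (10),

$$|\langle\nu,T_j\circ f\rangle|\le(5e)^{\lceil j/b\rceil}\le e^{6j/b}\qquad\text{for }j>b.\tag{12}$$

*The objective.* Put $\omega=\max f$ and

$$\Phi(\rho)=\rho\,\Big(1-\exp\big(-e^{\beta(\omega+\varepsilon-\rho)}\big)\Big).$$

On $[0,\omega]$ we have $|\Phi(\rho)-\rho|\le e^{-n}$, so $\langle\nu,f\rangle=\langle\nu,\Phi\circ f\rangle+o(1)$. For $\omega+2\varepsilon\le\rho\le1$ we have $\Phi(\rho)\le1/n$. Thus $\|\Phi\|_\infty\le\omega+2\varepsilon$.

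The function $\Phi$ is entire, and $|\Phi(\rho)|\le2|\rho|$ when $|\operatorname{Im}\rho|\le1/\beta$. Hence $|\Phi|\le4$ on the Bernstein ellipse of $[0,1]$ with parameter $e^{1/\beta}$. It follows that $\Phi=\sum_jc_jT_j$ with $|c_j|\le8e^{-j/\beta}$.

Since $b/\beta\ge\sqrt\beta$, the terms with $j>b$ have total supremum norm $o(1)$. By (12), they also contribute $o(1)$ to $\langle\nu,\Phi\circ f\rangle$. Applying (10) and (11) to the sum of the other terms, we find

$$\langle\nu,f\rangle\le e^\varepsilon(1+\varepsilon)(\omega+2\varepsilon)+o(1)=\omega+O(\varepsilon).$$

All estimates are uniform in the graph and in the feasible point $\nu$. ∎

## 7 Comparison with Other Lower Bounds

There are two evident ways to try to deduce Theorem 2 from earlier work.

The first is to approximate each nonlinear constraint by linear ones and apply [13]. Compact polyhedral approximations are available for convex quadratic constraints [2]. Nets suffice for constraints with few arguments, as in Theorem 6. For a general polynomial constraint in $K$ variables, however, a net has size exponential in $K$, and even $K=n^2$ is then too large. Theorem 8 needs no such approximation, and $K$ enters Theorem 1 only through its logarithm.

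The second is to convert the constraints into linear matrix inequalities and apply the lower bounds of Lee, Raghavendra and Steurer [14], or their recent strengthening by Kothari and Lin [12]. This cannot give the ratio $1/2$ for Max-Cut, because the small semidefinite program (1) beats it. Nor is the conversion always available: a recent preprint [18] gives hyperbolicity cones with no semidefinite lift.

The bounds of [7, 22] concern linear inequalities and small semidefinite blocks. They measure the error by dilating the set of density matrices, or by Gaussian width, and their exponents are much better than ours. Corollary 9 allows polynomial constraints in all of the variables, and it measures the error entry by entry.

Our results do not cover constraints that depend on the graph. They also do not cover general rational constraints in many variables. Since the pivots of [23] are rational, it would be interesting to know whether concave rational functions of low degree obey the same lower bound.
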